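# Estimating the Label Noise Transition Matrix of a Bounded Softmax Model: Hard on Worst-Case Inputs, Polynomial-Time on Smoothed Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether the noise transition matrix $T$ can be computed efficiently from noisy labels when there are no anchor points. The clean labels follow a $K$-class softmax model on $\mathbb R^d$ with weights and biases of norm at most $B$. The matrix $T$ is unknown, and the noisy posteriors on the unit ball have second moment at least $\lambda I$. If $T$ is known, fitting this model is a convex problem. We first show that on worst-case inputs no polynomial-time algorithm estimates $T$ to constant accuracy unless NP = RP. This holds even if $T$ is identifiable, $B=O(\log K)$, $\lambda$ is inverse polynomial and the noisy posterior is given exactly. We then show that the barrier disappears when the inputs carry a Gaussian perturbation of size $\rho$. Our estimator, *SHift-Induced Fixed poinTs* (SHIFT), recovers $T$ and the clean posterior up to relabeling, with parameter error $C/\sqrt n$ and running time $\mathrm{poly}(n,C)$. At constant confidence $C=\mathrm{poly}(K,d,e^B,1/\lambda,1/\rho)$, so logarithmic $B$ and inverse-polynomial $\lambda,\rho$ give a polynomial-time algorithm for any number of classes. It needs neither scattered posteriors nor diagonal dominance. The key fact is that shifting the input transforms the noisy posterior by a projective map whose fixed points are the columns of $T$.

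## 1 Introduction

Large datasets are usually labeled cheaply, and many of their labels are wrong. In the class-dependent model of this corruption, a clean label $Y=j$ is reported as $\tilde Y=i$ with probability $T^*_{ij}$, whatever the input $X$. The clean posterior $\eta$ and the noisy posterior $g$ then satisfy $g(x)=T^*\eta(x)$. Once $T^*$ is known, loss correction gives a consistent classifier (Natarajan et al., 2013; Patrini et al., 2017). The difficulty is to find $T^*$.

Lin et al. (2023) observed that the standard estimators, with or without anchor points, return a smallest simplex containing the fitted posteriors. They called such estimators Minimum Geometric Envelope Operators (MGEO) and showed that one wrong posterior can cause a constant error. They asked for an anchor-free estimator built from sample means, and proposed the bilevel method ROBOT. Its identifiability theorem assumes that the true posterior minimizes a robust loss, and its optimization guarantee is convergence to a stationary point. This leaves open whether $T^*$ can be recovered, provably and efficiently, when the inputs are all ambiguous (see Appendix B for related work).

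We study this question in the basic model of the field: a softmax layer on given features, followed by an unknown noise matrix. Practitioners train this model by local search (Bootkrajang & Kabán, 2012; Sukhbaatar et al., 2015). A grid search over $T$ takes time exponential in $K^2$. To our knowledge, no algorithm with running time polynomial in $K$ was known.

Our method uses how the posteriors move. Adding a vector $v$ to the input multiplies each class score by a constant. Hence
$$g(x+v)\ \propto\ T^*\Lambda T^{*-1}g(x)$$
for a diagonal matrix $\Lambda$. This relation is linear in the matrix $T^*\Lambda T^{*-1}$, whose eigenvectors are the columns of $T^*$. The vertices of the simplex can therefore be located from data deep in its interior.

**Contribution.**

- We prove that estimating $T^*$ is hard on worst-case inputs unless NP = RP, although the hard instances are identifiable from polynomially many samples. Learning the clean classifier is hard as well (Theorem 1).
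- We give an estimator whose error is linear in the *average* error of the fitted posterior. It needs spanning posteriors, overlapping classes, and one small shift that changes the logits by distinct constants (Theorem 2).
- We give an end-to-end algorithm with the parametric rate for inputs that are smooth under shifts. Its cost is polynomial in $K$, $d$, $e^B$, $1/\lambda$ and $1/\rho$ (Theorems 3 and 4). We do not obtain polynomial dependence on $B$ itself.

## 2 Softmax Models under Unknown Label Noise

**Preliminaries.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The standard basis vectors are $e_j$, and $\mathbf 1$ is the all-ones vector. The matrix $T^*$ is $K\times K$ and column stochastic, with $K\ge2$. We observe $n$ independent copies of $(X,y)$, where $y=e_{\tilde Y}$, so that $\mathbb E[y\mid X]=g(X)$.

**Assumption 1 (Softmax).** $\eta_j(x)\propto \exp(w_j\cdot x+b_j)$, where $\|w_j\|\le B$, $|b_j|\le B$ and $B\ge 1$.

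**Assumption 2 (Spanning).** $\mathbb E\big[g(X)g(X)^\top\,\mathbb 1\{\|X\|\le 1\}\big]\succeq\lambda I$ for some $\lambda>0$.

Assumption 2 asks only that the noisy posteriors span $\mathbb R^K$. They may fill a small region in the middle of the simplex, and $K$ may exceed $d$.

Only differences of logits matter. We write $\beta^*=(w_j-w_K,\ b_j-b_K)_{j<K}$ and $\theta^*=(T^*,\beta^*)$. Renaming the clean classes does not change the data, so recovery is always up to relabeling. If each column of $T^*$ has its unique largest entry on the diagonal, this fixes the names.

### 2.1 Existing Estimators and Their Limitation

Envelopes are biased in this model even with exact posteriors. On the unit ball every $\eta_j$ is at least $c=e^{-4B}/K$. The columns of $T^*\big((1-Kc)I+c\mathbf 1\mathbf 1^\top\big)$ therefore enclose all posteriors on that ball, and they span a smaller simplex than those of $T^*$.

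The identifiability theorem for ROBOT does not apply either. It assumes that the true parameters minimize the clean mean absolute error or reverse cross entropy. Both risks are decreasing affine functions of $\mathbb E\langle\eta,f\rangle$, where $f$ is the prediction. If $s$ is the vector of true logits, then
$$\frac{d}{dt}\Big|_{t=1}\langle\eta,\mathrm{softmax}(ts)\rangle=\mathrm{Cov}_{j\sim\eta}(\eta_j,s_j),$$
which is positive unless $\eta$ is uniform. Sharpening the true model thus always lowers these risks. De Juan et al. (2026) also note that this assumption is restrictive.

### 2.2 A Computational Barrier

Under Assumptions 1 and 2 alone, no other efficient method succeeds either, unless NP = RP.

**Theorem 1 (Hardness).** *There is a family of instances satisfying Assumptions 1 and 2, with $d\le\mathrm{poly}(K)$, $B=1+2\log K$ and $\lambda\ge1/\mathrm{poly}(K)$, in which each label is flipped with probability at most $1/5$, such that the following hold.*

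*(a) The matrix $T^*$ is identifiable up to relabeling, among all stochastic matrices and all softmax parameters. With unlimited computation it is recovered exactly from $\mathrm{poly}(K)$ samples, with probability at least $2/3$.*

*(b) Unless NP = RP, no randomized polynomial-time algorithm estimates $T^*$ to entrywise error $1/20$, up to relabeling, with probability $2/3$. The same holds for finding a classifier with clean excess risk at most $1/34$. Both claims remain true if the input distribution and $g$ on its support are given exactly.*

The proof is in Appendix A.1. With $T^*$ known, the backward-corrected loss $\log\sum_je^{s_j}-s\cdot T^{*-1}y$ is convex in the weights and unbiased for the clean cross entropy. The hardness therefore comes entirely from not knowing $T^*$.

## 3 SHift-Induced Fixed poinTs (SHIFT)

The hard instances have finitely many inputs, so they do not reveal how $g$ responds to a small shift. We now show how to use that information when it is present.

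### 3.1 Methods

Fix $v\in\mathbb R^d$ and let $\Lambda=\mathrm{diag}(e^{a_1},\dots,e^{a_K})$ with $a_j=w_j\cdot v$. Assumption 1 gives
$$\eta(x+v)=\frac{\Lambda\eta(x)}{\mathbf 1^\top\Lambda\eta(x)}\qquad\text{for all }x.\tag{1}$$
Since $\mathbf 1^\top T^*=\mathbf 1^\top$, the matrix $A^*=T^*\Lambda T^{*-1}$ satisfies
$$\big(I-g(x+v)\mathbf 1^\top\big)A^*g(x)=0.\tag{2}$$

SHIFT receives $B$, $\lambda$ and the smoothness radius $\rho\le 1$ of Assumption 3 below. It splits the data into four equal parts, one for each step. Steps 1 and 4 keep the samples with $\|x\|\le2$. Steps 2 and 3 keep those with $\|x\|\le1$. Within a step, $\mathbb E_n$ is the average over the samples kept.

**Step 1: fit the noisy posterior.** The posterior is a ratio $N/Z$ of sums of exponentials. We learn the numerator and the denominator together, because the condition $\mathbb E[Zy-N\mid X]=0$ is linear in both.

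Let $\mathsf k(x,x')=e^{Bx\cdot x'}$, let $\mathcal H_q$ be the reproducing kernel Hilbert space of $\mathsf k^q$, and put $R=4e^{5B}$. Solve
$$\begin{aligned}\min_{Z,N_1,\dots,N_K}\quad&\max_{a\le K}\ \sup_{\|\phi\|_{\mathcal H_2}\le1}\mathbb E_n\big[(Z(x)y_a-N_a(x))\,\phi(x)\big]\\ \text{s.t.}\quad&\|Z\|_{\mathcal H_1}\le R,\quad \|N_a\|_{\mathcal H_1}\le R\ \ \forall a,\quad Z(x_i)\ge1\ \ \forall i.\end{aligned}\tag{3}$$
Let $\hat g$ be the Euclidean projection of $\hat N/\max(\hat Z,1/2)$ onto the probability simplex.

**Step 2: find the fixed points.** Put $s=\min\{\rho/2,\ \lambda/(4KB)\}$ and draw $v$ uniformly from $[-s/\sqrt d,s/\sqrt d]^d$. With $P$ the empirical distribution of the inputs, compute
$$\hat A\in\arg\min_{\|A\|_F=1}\ \mathbb E_{x\sim P}\sum_{t=0}^1\Big\|\big(I-\hat g(x+(t+1)v)\mathbf 1^\top\big)A\,\hat g(x+tv)\Big\|^2.\tag{4}$$
This is a bottom eigenvector of a $K^2\times K^2$ sample mean. Let the columns of $\hat T$ be the eigenvectors of $\hat A$, each scaled to sum to one.

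**Step 3: read off the weights.** Put $\hat\eta=\hat T^{-1}\hat g$, $\kappa=e^{-6B}/(2K)$ and
$$\hat L_j=\log\max(\hat\eta_j,\kappa)-\log\max(\hat\eta_K,\kappa).$$
At one fresh input $x$, set
$$\hat w_{jr}=\frac{\hat L_j(x+\rho e_r)-\hat L_j(x)}{\rho},\qquad \hat b_j=\hat L_j(x)-\hat w_j\cdot x.\tag{5}$$
These numbers form $\hat\beta$. Let $\theta_0=(\hat T,\hat\beta)$.

**Step 4: take one Gauss–Newton step.** Let $g_\theta$ be the noisy posterior with parameter $\theta=(T,\beta)$. Let $J_\theta$ be its derivative in $\theta$, along directions that preserve the column sums of $T$. Set
$$\theta_1=\theta_0+\arg\min_u\ \mathbb E_n\|y-g_{\theta_0}(x)-J_{\theta_0}(x)u\|^2.$$
Return $\theta_1$ after projecting each column of its matrix part onto the simplex.

### 3.2 Theoretical Analysis of SHIFT

We begin with Step 2. It accepts any fitted posterior, including that of a deep network, and uses the softmax form only through (1).

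**Theorem 2 (Identifiability and Stability).** *Let $P$ be any distribution of inputs. Let $\eta$ be any posterior satisfying (1) for one vector $v$ and some numbers $a_1,\dots,a_K$. Suppose that*

- *$\mathbb E_P[gg^\top]\succeq\lambda I$;*
- *$|a_j|\le\lambda/(2K)$ for all $j$, and $|a_j-a_k|\ge\gamma>0$ for $j\neq k$;*
- *the pairs $\{j,k\}$ with $\mathbb E_P[\eta_j\eta_k]\ge\omega>0$ form a connected graph on the classes.*

*There is $C_0=\mathrm{poly}(K,1/\lambda,1/\gamma,1/\omega)$ with the following property. Let $\hat g$ be any function with $\|\hat g(x)\|\le2$ for all $x$, and suppose that*
$$\bar\epsilon:=\mathbb E_{x\sim P}\sum_{t=0}^2\|\hat g(x+tv)-g(x+tv)\|\le 1/C_0 .$$
*Then every solution of (4) has $K$ distinct real eigenvalues, and $\|\hat T-T^*\|_F\le C_0\,\bar\epsilon$ after relabeling.*

See Appendix A.2 for the proof. If $P$ is an empirical distribution on $n$ points and one posterior evaluation is wrong, the error is $O(C_0/n)$. This is the kind of perturbation under which Lin et al. (2023) show that MGEO has constant error.

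Step 1 supplies a posterior for every bounded input distribution and every noise matrix.

**Theorem 3 (Learning the Noisy Posterior).** *Suppose Assumption 1 holds, $\|X\|\le2$ almost surely, and $T^*$ is any stochastic matrix. Given $n$ samples, Step 1 runs in time $\mathrm{poly}(n,d,K,e^B)$. With probability at least $1-\delta$,*
$$\mathbb E\|\hat g(X)-g(X)\|^2\le \mathrm{poly}(K,e^B,1/\delta)/\sqrt n .$$

See Appendix A.3 for the proof. Running times count real arithmetic operations and evaluations of $\exp$ and $\log$.

Theorem 3 controls the error at $X$, while Theorem 2 also needs it at shifted inputs. Our last assumption connects the two.

**Assumption 3 (Smoothness).** There is $\rho\in(0,1]$ such that $\mathbb E F(X+v)\le2\,(\mathbb EF(X)^2)^{1/2}$ for all measurable $F\ge0$ and all $\|v\|\le\rho$.

It holds for $X=X_0+\rho\xi$, where $X_0$ is arbitrary and $\xi$ is an independent standard Gaussian vector. Indeed, a change of measure and Cauchy–Schwarz give
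$$\mathbb EF(X+v)=\mathbb E\big[F(X)\,e^{\xi\cdot v/\rho-\|v\|^2/(2\rho^2)}\big]\le e^{1/2}(\mathbb EF(X)^2)^{1/2}.$$
The label is generated from $X$. The learner never sees $X_0$ and does not know its law.

**Theorem 4 (Efficient Recovery at the Parametric Rate).** *Suppose Assumptions 1–3 hold, and let $\delta\in(0,1)$. There is $C=\mathrm{poly}(K,d,e^B,1/\lambda,1/\rho,1/\delta)$ such that for $n\ge C$, SHIFT runs in time $\mathrm{poly}(n,C)$. With probability at least $1-\delta$, its output $(T,\beta)$ satisfies, after relabeling,*
$$\|T-T^*\|_F+\|\beta-\beta^*\|\le C/\sqrt n .$$

The proof is in Appendix A.4. Because the weights are recovered, the clean posterior is estimated to error $O\big(C(1+\|x\|)/\sqrt n\big)$ at every input $x$.

**Remark 1 (A small perturbation removes the hardness).** The inputs in Theorem 1 have norm at most $3/4$. Let $r=\min\{1/4,\lambda/(4B)\}$ and perturb them with $\rho=r/\sqrt{2d}$. With probability at least $1/2$ the perturbation has norm at most $r$. Since $g$ is $B$-Lipschitz, $gg^\top$ then changes by at most $\lambda/2$. Assumption 2 therefore survives with $\lambda/4$, and Theorem 4 solves the perturbed instances in polynomial time.

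**Remark 2 (The rate, and the need for spanning).** Suppose the first two rows of $T^*$ have entries at least $1/(2K)$. Let $u$ be a unit eigenvector of $\mathbb E[\eta\eta^\top]$ with eigenvalue $\mu$. For $\epsilon\le1/(2K)$, the matrix $T^*+\epsilon(e_1-e_2)u^\top$ is stochastic, and it changes the law of one sample by at most $4K\mu\epsilon^2$ in $\chi^2$ divergence. Telling the two matrices apart takes $\Omega(1/(K\mu\epsilon^2))$ samples. So the rate $n^{-1/2}$ cannot be improved, and some spanning condition is necessary.

Table 1: Approaches to estimating $T^*$. The guarantee for SHIFT assumes a correctly specified softmax model.

| Method | What identifies $T^*$ | Computation |
|---|---|---|
| Anchor-based MGEO | Anchor points | Efficient given the posterior |
| Minimum-volume MGEO | Sufficiently scattered posteriors | Non-convex program |
| ROBOT | The true posterior minimizes a robust loss | Converges to a stationary point |
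| Selective classification | Nearly pure regions | Reduces to binary learning |
| SHIFT | Assumptions 1–3 | Polynomial in $n,K,d,e^B,1/\lambda,1/\rho$ |

## 4 Conclusion

Consider softmax models with logarithmic weight norm and inverse-polynomial spanning. Estimating the noise matrix is intractable on worst-case inputs unless NP = RP, and it takes polynomial time after an inverse-polynomial Gaussian perturbation. The efficient estimator uses sample means and needs no anchor points. Our polynomials are not optimized, and we have not tested the method empirically. The main open question is whether the factor $e^{O(B)}$ can be made polynomial in $B$ under the same assumptions.

## A Proofs

### A.1 Proof of Theorem 1

We use the following consequence of Valiant & Vazirani (1986). If a randomized polynomial-time algorithm finds the satisfying assignment of every 3-CNF formula that has exactly one, then NP = RP. Fix such a formula.

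**A system of equations.** We use variables $z_1,\dots,z_m$, grouped in complementary pairs $\{k,\bar k\}$. There is one pair for each Boolean variable and one for each clause with three literals. We may assume that $m\ge4$ and that no clause repeats a variable. For each pair, impose
$$z_kz_{\bar k}=0,\qquad(1-z_k-z_{\bar k})\cdot1=0,\qquad(1-z_k-z_{\bar k})\,z_l=0\quad(l\notin\{k,\bar k\}).\tag{6}$$
Consider a clause that fails exactly when $z_a=z_b=z_c=1$, and let $\{h,\bar h\}$ be its own pair. Impose
$$z_a(z_h-z_b)=0,\qquad z_{\bar a}z_h=0,\qquad z_hz_c=0 .$$
The first two equations force $z_h=z_az_b$. Shorter clauses are written as $z_az_b=0$ or $z_a\cdot1=0$.

The system has exactly one real solution $z^*$. It is Boolean and encodes the assignment. Every equation has the form $\ell(z)\ell'(z)=0$, where $\ell,\ell'$ are affine with coefficients in $\{0,\pm1\}$. The two factors share no variable, and together they involve between one and three variables.

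**The noise matrix.** Index the $K=m+1$ classes by $0,\dots,m$. Let $U$ have rows
$$u_0=(1,-z_1^*/4,\dots,-z_m^*/4),\qquad u_k=(1+z_k^*/4)\,e_k\quad(k\ge1).$$
Then $\mathbf 1^\top U=\mathbf 1^\top$, and $T^*=U^{-1}$ is stochastic. It flips class $k\ge1$ to class $0$ with probability $z^*_k/5$ and makes no other flips.

For $\ell(z)=c_0+\sum_kc_kz_k$, define $\varphi(\ell)=(c_0,-4c_1,\dots,-4c_m)$. Then $u_0\cdot\varphi(\ell)=\ell(z^*)$. For each equation, list both $(\varphi(\ell),\varphi(\ell'))$ and its negative. Call the resulting list $(\varphi_r,\varphi'_r)_{r\le M}$. We have
$$(u_j\cdot\varphi_r)(u_j\cdot\varphi_r')=0\qquad\text{for all }j,r.\tag{7}$$
For $j=0$ this holds because $z^*$ solves the system. For $j\ge1$ it holds because the factors share no variable.

**The data.** Fix a pair $\{k,\bar k\}$. Let $\epsilon=1/(100M)$ and $\nu_0=(m,1,\dots,1)$. Let $p_r,p'_r$ $(r\le M)$ and $p_*$ be orthogonal vectors of length $1/2$ in dimension $d=2M+1$. Define $g(x)=\nu(x)/\mathbf 1^\top\nu(x)$ on the following inputs.

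| $x$ | $\nu(x)$ |
|---|---|
| $0$ | $\nu_0$ |
| $p_r$ | $\nu_0+\epsilon\varphi_r$ |
| $p'_r$ | $\nu_0+\epsilon\varphi'_r$ |
| $p_r+p'_r$ | $\nu_0+\eps\varphi_r+\epsilon\varphi'_r$ |
| $p_*$ | $\nu_0+m(e_0/4+e_k+e_{\bar k})$ |

In the fourth row both $\varphi_r$ and $\varphi_r'$ have coefficient $\epsilon$. Give $p_*$ mass $1/2$ and spread the rest uniformly. All the vectors $\nu(x)$ are positive. None depends on $z^*$, so the data can be sampled without knowing the assignment.

**Assumption 1.** The clean posterior $Ug(x)$ has logits $\log(u_j\cdot\nu(x))$. Since $\sum_lz^*_l=m/2$, we have $u_0\cdot\nu_0=7m/8$. So the logits at $0$ lie in $[0,\log m]$.

Moving from $0$ to $p_r$ or $p_r'$ multiplies $u_j\cdot\nu$ by a factor in $[1-4\epsilon,1+4\epsilon]$. By (7), moving to $p_r+p'_r$ multiplies it by the product of these two factors. Moving to $p_*$ multiplies it by $1+m$ for $j\in\{k,\bar k\}$. It leaves the other classes unchanged, because $z_k^*+z^*_{\bar k}=1$.

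The logits are therefore affine in $x$ on the support. The weight norms are at most $16\epsilon\sqrt{2M}+2\log K\le1+2\log K$.

**Assumption 2.** By the last family in (6), the vectors $\nu(x)$ include $\nu_0$ and $\nu_0-4\epsilon e_l$ for every $l\ge1$. Suppose a unit vector $q$ has inner product at most $t$ in absolute value with all of these. Then $|q_l|\le t/(2\epsilon)$ for $l\ge1$, and hence $|q_0|\le t/m+t/(2\epsilon)$. This forces $t\ge1/\mathrm{poly}(K)$. The masses and normalizers are polynomially bounded, so $\lambda\ge1/\mathrm{poly}(K)$.

**Part (a).** Suppose that $g=T'\eta'$ on the support, with $T'$ stochastic and $\eta'$ a softmax model. Since the posteriors span, $T'$ is invertible. Let $u$ be a row of $T'^{-1}$, and for fixed $r$ put
$$\alpha=\epsilon\,\frac{u\cdot\varphi_r}{u\cdot\nu_0},\qquad \alpha'=\epsilon\,\frac{u\cdot\varphi'_r}{u\cdot\nu_0}.$$
The function $\log(u\cdot\nu(x))$ is affine in $x$ up to a term common to all rows. Therefore
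$$\frac{(u\cdot\nu(p_r))\,(u\cdot\nu(p_r'))}{(u\cdot\nu(0))\,(u\cdot\nu(p_r+p_r'))}-1=\frac{\alpha\alpha'}{1+\alpha+\alpha'}$$
is the same for all rows. The negated pair shows that $\alpha\alpha'/(1-\alpha-\alpha')$ is also the same for all rows.

If these values were nonzero, their ratio would show that $\alpha+\alpha'$ is common to all rows. Then $\varphi_r+\varphi_r'$ would be a multiple of $\nu_0$. This is impossible, since it is nonzero and has a zero coordinate. Hence every row satisfies $(u\cdot\varphi_r)(u\cdot\varphi_r')=0$ for all $r$. There are two cases.

- If $u[0]\ne0$, then $u\propto(1,-z/4)$ for a real solution $z$ of the system. So $u\propto u_0$.
- If $u[0]=0$, choose $j$ with $u[j]\ne0$. The first equation in (6) gives $u[\bar j]=0$. The last family then gives $u[l]=0$ for all other $l$. So $u\propto u_j$.

The rows of $T'^{-1}$ are thus multiples of $u_0,\dots,u_m$ in some order. They sum to $\mathbf 1^\top$, so all the multipliers equal one. This proves identifiability.

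The entries of $g(x)$ are rationals with denominators at most $\mathrm{poly}(K)$, and every input has mass at least $1/\mathrm{poly}(K)$. Polynomially many samples therefore determine $g$ exactly on the support, with probability at least $2/3$. Exhaustive search over $z\in\{0,1\}^m$ then finds $T^*$.

**Part (b).** Given an estimate with entrywise error $1/20$, order its columns by the position of their largest entry. Thresholding row $0$ at $1/10$ gives $z^*$.

At $p_*$, the clean Bayes label is $k$ if $z_k^*=1$, and $\bar k$ otherwise. Since $\mathbf 1^\top\nu(p_*)=17m/4$, its posterior exceeds that of every other class by at least $(1+m)/(17m)>1/17$. A classifier with excess risk at most $1/34$ must output this label at $p_*$, which reveals $z_k^*$. Running the learner for each pair, with repetition and majority votes, gives $z^*$. In both cases NP = RP. $\square$

### A.2 Proof of Theorem 2

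In this proof $C$ denotes a polynomial in $K,1/\lambda,1/\gamma,1/\omega$ that may change from line to line. Expectations and $L^2$ norms are under $P$. Write $T=T^*$, $\Sigma=\mathbb E[\eta\eta^\top]$ and $\mu=\lambda/K$.

We have $T\Sigma T^\top\succeq\lambda I$, $\Sigma\preceq I$ and $\|T\|^2\le K$. Hence
$$\|T^{-1}\|\le\lambda^{-1/2},\qquad\Sigma\succeq\mu I.\tag{8}$$
The diagonal entries of $\Lambda$ lie in $[1/2,2]$ and differ pairwise by at least $\gamma/2$. Let $Q$ be the quadratic form in (4) with $g$ in place of $\hat g$. By (2), $Q(A^*)=0$.

**Lemma 1.** *Every matrix $A$ satisfies $\min_c\|A-cA^*\|_F^2\le C\,Q(A)$.*

*Proof.* Write $A=T\Lambda MT^{-1}$, and define
$$m(x)=\frac{\mathbf 1^\top\Lambda M\eta(x)}{\mathbf 1^\top\Lambda\eta(x)},\qquad r(x)=M\eta(x)-m(x)\eta(x).$$
By (1), $(I-g(x+v)\mathbf 1^\top)Ag(x)=T\Lambda r(x)$. Use a prime for evaluation at $x+v$, and put $\epsilon^2=\mathbb E\|r\|^2+\mathbb E\|r'\|^2$. Then $\epsilon^2\le C\,Q(A)$. It suffices to show that $M$ is within $C\epsilon$ of a multiple of $I$.

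*First, $m$ is nearly invariant under the shift.* We have $M\Sigma=\mathbb E[m\eta\eta^\top]+\mathbb E[r\eta^\top]$, and the first term is symmetric. So $\|M\Sigma-\Sigma M^\top\|\le2\epsilon$, and $S=\Sigma^{-1}M-M^\top\Sigma^{-1}$ has norm at most $2\epsilon/\mu^2$. Expanding $\eta'^\top S\eta$ gives
$$(m-m')\,\eta'^\top\Sigma^{-1}\eta=\eta'^\top S\eta-\eta'^\top\Sigma^{-1}r+r'^\top\Sigma^{-1}\eta.\tag{9}$$
By Cauchy–Schwarz, $\eta^\top\Sigma^{-1}\eta\ge(\mathbf 1^\top\eta)^2/(\mathbf 1^\top\Sigma\mathbf 1)=1$.

Along the path $t\mapsto\Lambda^t\eta/\mathbf 1^\top\Lambda^t\eta$, the $\ell_1$ speed is a mean absolute deviation of the numbers $a_j$. It is at most $\max_j|a_j|\le\mu/2$. Thus $\|\eta'-\eta\|\le\mu/2$, and $\eta'^\top\Sigma^{-1}\eta\ge1/2$. Now (9) gives $\|m-m'\|_{L^2}\le C\epsilon$.

*Second, $M$ is nearly diagonal.* Let $\zeta=\mathbf 1^\top\Lambda\eta\le2$, so that $\Lambda\eta=\zeta\eta'$. Then
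$$(M\Lambda-\Lambda M)\eta=(m'-m)\Lambda\eta+\zeta r'-\Lambda r .$$
The right side has $L^2$ norm at most $C\epsilon$. By (8), $\|M\Lambda-\Lambda M\|_F\le C\epsilon$. The $(j,k)$ entry of this matrix is $M_{jk}(\Lambda_{kk}-\Lambda_{jj})$. So the off-diagonal part of $M$ has norm at most $C\epsilon$.

*Third, the diagonal is nearly constant.* By the second step and the definition of $r$, the functions $f_j=(M_{jj}-m)\eta_j$ have $L^2$ norm at most $C\epsilon$. Taking expectations in
$$(M_{jj}-M_{kk})\,\eta_j\eta_k=\eta_kf_j-\eta_jf_k$$
gives $|M_{jj}-M_{kk}|\le C\epsilon$ on every edge of the graph. The graph is connected, which proves the lemma. $\square$

Let $\hat Q$ be the form in (4), and view both forms as positive semidefinite operators on matrices. The operator $A\mapsto(I-p'\mathbf 1^\top)Ap$ is bounded and Lipschitz in $(p,p')$, with constants $O(\sqrt K)$, for $\|p\|,\|p'\|\le2$. Therefore $\tau:=\|\hat Q-Q\|\le C\bar\epsilon$.

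The least eigenvalue of $\hat Q$ is at most $\tau$, so $\|Q\hat A\|_F\le2\tau$. By Lemma 1, the kernel of $Q$ is spanned by $A^*$ and its other eigenvalues are at least $1/C$. The component of $\hat A$ orthogonal to $A^*$ thus has norm at most $C\bar\epsilon$. Since $\|A^*\|_F\le C$, for $\bar\epsilon\le1/C_0$ a nonzero multiple of $\hat A$ equals
$$T(\Lambda+E)T^{-1},\qquad\|E\|\le C\bar\epsilon .$$
Choose $C_0$ so large that $K\|E\|\le\gamma/8$. The discs of radius $\gamma/8$ around the $\Lambda_{jj}$ are disjoint. By Gershgorin's theorem, each contains exactly one eigenvalue of $\Lambda+E$. That eigenvalue is real, because the spectrum is closed under conjugation.

Let $q$ be a unit eigenvector for the eigenvalue $\sigma$ near $\Lambda_{jj}$. The identity $(\sigma-\Lambda_{kk})q_k=(Eq)_k$ gives $|q_k|\le4\|E\|/\gamma$ for $k\ne j$. After enlarging $C_0$, it follows that $\|q/\mathbf 1^\top q-e_j\|\le C\bar\epsilon$. The corresponding column of $\hat T$ is $Tq/\mathbf 1^\top q$, which is within $C\bar\epsilon$ of $Te_j$. $\square$

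### A.3 Proof of Theorem 3

Here $C$ denotes a polynomial in $K,e^B,1/\delta$. We use the standard inequality $\|f\phi\|_{\mathcal H_{p+q}}\le\|f\|_{\mathcal H_p}\|\phi\|_{\mathcal H_q}$ for products of kernels. On the ball of radius 2 we have $\mathsf k^q(x,x)\le e^{4qB}$.

**Feasibility and running time.** The function $e^{w_j\cdot x}=\mathsf k(w_j/B,x)$ has $\mathcal H_1$ norm at most $e^{B/2}$. Put
$$Z^*=\frac{2e^{3B}}K\sum_je^{w_j\cdot x+b_j},\qquad N^*_a=\frac{2e^{3B}}K\sum_jT^*_{aj}e^{w_j\cdot x+b_j}=Z^*g_a .$$
These functions have norm at most $R/2$, and $Z^*\ge2$ on the ball. So they are strictly feasible for (3).

Projecting onto the span of the functions $\mathsf k(x_i,\cdot)$ preserves sample values and does not increase norms. The inner supremum in (3) equals $n^{-1}(r_a^\top Gr_a)^{1/2}$, where $r_a$ is the vector of residuals and $G_{il}=\mathsf k(x_i,x_l)^2$. Hence (3) is a second-order cone program in at most $n(K+1)$ variables.

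In orthonormal coordinates, its feasible set contains a ball of radius $e^{-2B}$ and lies in one of radius $R\sqrt{K+1}$. A feasible point $(\hat Z,\hat N)$ within $n^{-1/2}$ of the optimum is therefore found in polynomial time.

**The residual is small.** Chebyshev's inequality in $\mathcal H_3$ and a union bound show that, with probability at least $1-\delta/2$,
$$\big\|(\mathbb E_n-\mathbb E)[\psi\,\mathsf k^3(X,\cdot)]\big\|_{\mathcal H_3}\le C/\sqrt n\qquad\text{for all }\psi\in\{1,y_1,\dots,y_K\}.$$
By the product inequality, the objective of (3) is then within $C/\sqrt n$ of its population version at every feasible point. The population objective vanishes at $(Z^*,N^*)$. Consequently
$$\mathbb E\big[(\hat Zg_a-\hat N_a)\,\phi\big]\le C\|\phi\|_{\mathcal H_2}/\sqrt n\qquad\text{for all }a\text{ and all }\phi\in\mathcal H_2 .$$
Take $\phi=\hat ZN_a^*-\hat N_aZ^*$. It has norm at most $2R^2$, and it equals $Z^*(\hat Zg_a-\hat N_a)$. Since $Z^*\ge1$, we get
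$$\mathbb E\|\hat Zg-\hat N\|^2\le C/\sqrt n .$$

**The denominator is rarely small.** Let $h(t)=\min\{1,\max\{0,2-2t\}\}$. Feasibility gives $\mathbb E_nh(\hat Z)=0$. Symmetrization and the contraction inequality give
$$\mathbb E\sup_{\|f\|_{\mathcal H_1}\le R}(\mathbb E-\mathbb E_n)\,h(f)\le4Re^{2B}/\sqrt n .$$
The supremum is nonnegative, as $f=0$ shows. By Markov's inequality, with probability at least $1-\delta/2$ we have $\Pr(\hat Z<1/2)\le\mathbb Eh(\hat Z)\le C/\sqrt n$.

Projection onto the simplex does not increase the distance to $g$. Hence
$$\mathbb E\|\hat g-g\|^2\le4\,\mathbb E\|\hat Zg-\hat N\|^2+2\Pr(\hat Z<1/2)\le C/\sqrt n.\qquad\square$$

### A.4 Proof of Theorem 4

Now $C$ denotes a polynomial in $K,d,e^B,1/\lambda,1/\rho,1/\delta$. We use fewer than 20 events, each chosen to fail with probability at most $\delta/20$.

Let $P_1$ and $P_2$ be the laws of $X$ conditioned on $\|X\|\le1$ and on $\|X\|\le2$. Assumption 2 gives $\Pr(\|X\|\le1)\ge\lambda$ and $\mathbb E_{P_1}[gg^\top]\succeq\lambda I$. For $n\ge C$, each step therefore keeps at least $\lambda n/8$ samples. Given their number, these are independent draws from the conditional law.

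On the ball of radius 2 the logits lie in $[-3B,3B]$, so $\eta_j\ge2\kappa$ there. Applying Assumption 3 to $F\cdot\mathbb 1\{\|x\|\le2\}$ gives
$$\mathbb E_{P_1}F(x+v)\le(2/\lambda)\,\|F\|_{L^2(P_2)}\qquad(F\ge0,\ \|v\|\le\rho).\tag{10}$$

**Step 1.** Theorem 3 gives $\|\hat g-g\|_{L^2(P_2)}\le Cn^{-1/4}$.

**Step 2.** We first check that the random shift separates the classes. Fix $j\ne k$, ordered so that $c=e^{b_j-b_k}\le1$, and let $u=w_j-w_k$. On the unit ball,
$$|\eta_j-c\eta_k|=c\,\eta_k\,|e^{u\cdot x}-1|\le e^{\|u\|}-1 .$$
By (8) under $P_1$, the left side has second moment at least $\lambda/K$. Thus $\|u\|\ge\frac12\sqrt{\lambda/K}$.

Condition on all coordinates of $v$ except the one where $u$ is largest in absolute value. This gives $\Pr(|u\cdot v|\le\gamma)\le\gamma d/(s\|u\|)$. A union bound yields $|a_j-a_k|\ge\gamma=1/C$ for all pairs. Moreover $|a_j|\le Bs\le\lambda/(4K)$.

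For $n\ge C$, Chebyshev's inequality gives $\mathbb E_P[gg^\top]\succeq(\lambda/2)I$ for the empirical distribution $P$. Theorem 2 therefore applies with $\lambda/2$ and $\omega=\kappa^2$. Since $2\|v\|\le\rho$, (10) and Markov's inequality give $\bar\epsilon\le Cn^{-1/4}$. After relabeling,
$$\|\hat T-T^*\|_F\le Cn^{-1/4}.$$

**Step 3.** For $n\ge C$ we have $\|\hat T^{-1}\|\le2\lambda^{-1/2}$. Also
$$\hat\eta-\eta=\hat T^{-1}(\hat g-g)+\hat T^{-1}(T^*-\hat T)\eta .$$
The map $t\mapsto\log\max(t,\kappa)$ is $1/\kappa$-Lipschitz, and (5) returns $\beta^*$ exactly when $\hat\eta=\eta$. So for $\|x\|\le1$, writing $e_0=0$,
$$\|\hat\beta-\beta^*\|\le C\Big(\|\hat T-T^*\|_F+\sum_{r=0}^d\|(\hat g-g)(x+\rho e_r)\|\Big).\tag{11}$$
By (10) and Markov's inequality, $\|\theta_0-\theta^*\|\le Cn^{-1/4}$.

**Step 4.** We first deduce from Theorem 2 that the model is locally well conditioned.

**Lemma 2.** $\mathbb E_{P_2}[J_{\theta^*}^\top J_{\theta^*}]\succeq I/C$.

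*Proof.* Fix a vector $v$ with the properties found in Step 2. Let $u$ be a unit direction that preserves column sums. Write $\theta^*+tu=(T_t,\beta_t)$, let $g_t$ be its noisy posterior, and put $\Delta_t=\|g_t-g\|_{L^2(P_2)}$.

For small $t>0$, the matrix $T_t$ is invertible and $\|g_t\|\le2$ everywhere. The function $g_t$ satisfies (2) with $A_t=T_t\Lambda_tT_t^{-1}$, where $\Lambda_t$ is diagonal with distinct entries. This identity uses only $\mathbf 1^\top T_t=\mathbf 1^\top$, so it holds even if $T_t$ has negative entries.

Hence $A_t/\|A_t\|_F$ solves (4) for $\hat g=g_t$ and $P=P_1$. Its normalized eigenvectors are the columns of $T_t$. Theorem 2 and (10) give $\|T_t-T^*\|_F\le C\Delta_t$. No relabeling is needed for small $t$, because $T_t\to T^*$ and the columns of $T^*$ are distinct.

For small $t$, Step 3 applied to $(T_t,g_t)$ returns $\beta_t$ at every $\|x\|\le1$, since the truncation at $\kappa$ is inactive. Averaging (11) over $P_1$ and using (10) gives $\|\beta_t-\beta^*\|\le C\Delta_t$.

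Thus $t\le C\Delta_t$. Dividing by $t$ and letting $t\to0$ gives $\|J_{\theta^*}u\|_{L^2(P_2)}\ge1/C$. $\square$

For $\|x\|\le2$ and $\|\theta-\theta^*\|\le1$, the first two derivatives of $g_\theta(x)$ in $\theta$ are bounded by $C$. Let $\Gamma=\mathbb E_n[J_{\theta_0}^\top J_{\theta_0}]$. The fourth part of the data is independent of $\theta_0$. By Chebyshev's inequality, $\Gamma$ is within $Cn^{-1/4}$ of the matrix in Lemma 2. So $\|\Gamma^{-1}\|\le C$ for $n\ge C$.

The normal equations give
$$\theta_1-\theta^*=\Gamma^{-1}\,\mathbb E_n\Big[J_{\theta_0}^\top(y-g)+J_{\theta_0}^\top\big(g-g_{\theta_0}-J_{\theta_0}(\theta^*-\theta_0)\big)\Big].$$
Given $\theta_0$, the first term is an average of independent, bounded, centered vectors, so its norm is at most $Cn^{-1/2}$. By Taylor's theorem, the second is at most $C\|\theta_0-\theta^*\|^2\le Cn^{-1/2}$. The final projection does not increase the error.

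Step 1 takes polynomial time by Theorem 3. The other steps solve linear systems and eigenvalue problems of polynomial size. We have shown that their condition numbers and inverse spectral gaps are at most $C$, so accuracy $1/\mathrm{poly}(n,C)$ suffices and is reached in polynomial time. On the failure event, we stop the algorithm at this time bound. $\square$

## B Related Work

**Envelope Methods.** Anchor-based estimators (Patrini et al., 2017) and total variation regularization (Zhang et al., 2021) are analyzed with posteriors that reach the vertices of the simplex. Volume minimization (Li et al., 2021) needs posteriors that reach its facets. Barbarino et al. (2025) prove that it is stable under uniformly small errors, given a stronger scattering condition. The closest finite-sample result for the estimation of $T$ is that of de Juan et al. (2026). They obtain the parametric rate up to a bias, which vanishes when nearly pure regions exist and the learner finds them. Theorem 4 has no such bias and bounds the running time, at the price of a softmax assumption that these works do not make.

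**Other Identifying Structure.** Zhu et al. (2021) assume that neighboring inputs share their clean label. Identification through a parametric link is classical for two classes (Hausman et al., 1998). Multiclass likelihood methods include those of Bootkrajang & Kabán (2012) and Zhang et al. (2026). We do not claim the idea that the link function identifies the noise. What is new here is the global algorithm with polynomial dependence on $K$, and the contrasting hardness result.

**Computational Aspects.** Diakonikolas et al. (2025) prove statistical query lower bounds for multiclass linear classification with a known but singular noise matrix. In Theorem 1 the matrix is invertible, and the problem becomes convex once it is revealed. Perturbing worst-case inputs follows the smoothed analysis of Spielman & Teng (2004).

**Techniques.** Reading parameters from the spectrum of a shift operator underlies ESPRIT (Roy & Kailath, 1989). Hu (2008) identifies misclassification matrices by an eigendecomposition, using instrumental variables. Removing an unknown scale by a linear equation, as in (2), is the direct linear transform of computer vision (Hartley & Zisserman, 2004). Step 1 combines improper kernel learning of sigmoidal models (Shalev-Shwartz et al., 2011) with kernel moment restrictions (Muandet et al., 2020). Step 4 is the classical one-step estimator.
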